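# Lead Times, Random Phases, and the Approximability of Joint Replenishment Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Power-of-two policies are 98% effective in the one-warehouse multiple retailer model with submodular setup costs. For a fixed base period, He, Zhang and Zhang proved that they define a submodular game. Both results assume zero lead times. We ask what can be guaranteed in polynomial time when lead times are arbitrary constants, setup costs are shared by simultaneous receipts, and stock in transit is not charged.

If the warehouse has its own separate setup cost, the answer is exactly $\sqrt2$. A power-of-two policy with a random phase shift achieves this factor, and approximating the optimal cost within any smaller constant is NP-hard. For networks of fixed depth $d$ with additive setup costs, the answer is exactly $\sqrt d$, achieved when every facility uses its own economic order interval. These two reductions use exponentially long lead times. For submodular setup costs a factor $O(\sqrt d)$ is achievable, and under the Unique Games Conjecture a factor $\Omega(\sqrt d/\log d)$ is necessary even for integer lead times of at most $4d$. The optimum is always taken over all policies, periodic or not. Finally, we show that lead times destroy the submodularity of the power-of-two game, and for the first two classes we determine the largest cost fraction that a stable allocation computed in polynomial time can guarantee.

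**Key Words:** Lead Times, Joint Replenishment, Power-of-Two Policies, Hardness of Approximation, Cooperative Games

## 1 Introduction

Firms in a supply chain gain from coordinating their schedules in two ways. Facilities that are replenished together share a setup cost, and goods that reach a warehouse just as they are due to leave need not be stored. Without lead times, power-of-two policies obtain both gains at once. They come within a factor $\rho=1/(\sqrt2\ln2)<1.021$ of the optimum in one-warehouse systems (Roundy [15]), in general acyclic networks (Roundy [16]), and under submodular setup costs (Federgruen et al. [5]). He, Zhang and Zhang [8], answering a question of Anily and Haviv [1], proved that the one-warehouse multiple retailer game defined by these policies is submodular.

A footnote in [8] observes that no worst-case analysis seems to be available for retailers with arbitrary lead times. It is tempting to remove constant lead times by resetting each facility's clock, but joint costs prevent this. If two retailers at different distances receive together, their shipments leave the warehouse at different times, and the warehouse cannot match both with one replenishment. The same conflict arises without joint costs in networks that contain undirected cycles.

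Our question is how much of the benefit of coordination an efficient algorithm can still secure. The benchmark is the true optimum, which suffers from the same conflict, so a guarantee near 98% is not ruled out in advance.

The closest earlier work is by Bramel, Goyal and Zipkin [3]. They show that the zero lead time methods apply to networks whose lead times are suitably balanced. For unbalanced lead times they obtain a factor of 1.45 on a large class of networks, and $1.02\sqrt{1+\eta}$ in general, where $\eta$ depends on the topology. Their approach shortens the zero lead time order intervals. The title of their working paper [2], which we have not seen, announces NP-hardness. We know of no earlier inapproximability result for these models.

Our main contribution is to show that a square-root loss is unavoidable, and to find the exact constant in two cases. Write $d$ for the largest number of facilities on a path.

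- For one-warehouse systems with a submodular cost on the retailers and a separate warehouse setup cost, the approximation threshold is $\sqrt2$. For additive setup costs and fixed $d\ge2$, it is $\sqrt d$ (Theorems 1 and 2). In the second case the best guarantee belongs to a policy that ignores the lead times and makes no attempt to coordinate.
- The lead times in those hard instances are exponentially large. With submodular setup costs, and assuming the Unique Games Conjecture, hardness of order $\sqrt d/\log d$ persists for integer lead times of at most $4d$ (Theorem 3). This is within a logarithmic factor of the upper bound.
- The game of [8] can lose submodularity when one lead time is a tenth of the base period (Example 1). In the two classes above, a stable allocation recovering $1/\sqrt2$, respectively $1/\sqrt d$, of the optimal cost can be computed efficiently. No larger constant can be guaranteed unless P = NP (Theorem 4).

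The upper bounds are elementary, and they share with [3] the idea of shortening intervals. The main work lies in the lower bounds. A Fourier argument shows that, unless the lead times resonate at some frequency, no policy does appreciably better than independent random phases. We then show that resonance is hard to detect. Encoding constraints in the choice of one multiplier goes back to Lagarias [11], and number-theoretic hardness for periodic joint replenishment appears in Schulz and Telha [17]. Our reductions rest on Håstad's theorem [7] and on the method of Khot et al. [10].

Section 2 presents the model and the upper bounds. Section 3 proves the hardness results, Section 4 treats the game, and Section 5 concludes.

## 2 Lot Sizing with Lead Times

We add lead times to the network model of [5, 16]. The facilities form the node set $F$ of an acyclic directed graph. Its sinks are the retailers $N$, and retailer $i$ faces demand at a constant rate $\lambda_i>0$. Backlogging is not allowed, and sources are supplied from outside.

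An arc $a=(u,v)$ has a lead time $\ell_a\ge0$ and a usage coefficient $\beta_a>0$. Each unit received by $v$ at time $t$ requires $\beta_a$ units to be withdrawn from $u$ at time $t-\ell_a$, for every arc $a$ entering $v$. Facility $v$ has a holding cost rate $h_v>0$, and its echelon rate $h_v-\sum_{a=(u,v)}\beta_ah_u$ is nonnegative. Stock in transit costs the same under every policy, and we omit this constant.

When the facilities in $S$ receive simultaneously, the setup cost is $K(S)$. Here $K$ is a rank function (normalized, nondecreasing and submodular), given by a value oracle, with $K(\{v\})>0$ for all $v$.

The timing convention matters only for joint costs. In a one-warehouse system with a separate warehouse setup cost, it is equivalent to charging for jointly *placed* orders that are withdrawn from the warehouse after retailer-specific delays. If retailers instead share costs at the moment of withdrawal, their transit times can be removed by resetting clocks.

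A *route* $r=(v_1,\dots,v_n)$, $n\ge1$, is a directed path ending at a retailer. Its weight $H_r$ is half the product of the echelon rate of $v_1$, the usage coefficients along $r$, and $\lambda_{v_n}$. The *depth* of the network is the largest $n$.

A *policy* gives each facility a locally finite set $X_v\subset\mathbb R$ of receipt epochs, unbounded below. Define the *age*
$$A_v(s)=s-\max\{x\in X_v:x\le s\}.$$
Since echelon rates are nonnegative, it is optimal to move every unit as late as the epochs permit. A unit consumed at time $t$ therefore leaves $v_j$ at a time $s_j$ and is received there at a time $u_j$, where
$$s_n=t,\qquad u_j=s_j-A_{v_j}(s_j),\qquad s_{j-1}=u_j-\ell_{(v_{j-1},v_j)}.$$
Its total wait on the route is $W_r(t)=\sum_jA_{v_j}(s_j)$. Adding epochs never increases $W_r(t)$. The cost of the policy is $\limsup_{\tau\to\infty}C_\tau$, where
$$C_\tau=\frac1\tau\Big(\sum_{s\in[0,\tau]}K(\{v:s\in X_v\})+\sum_r2H_r\int_0^\tau W_r(t)\,dt\Big).\tag{1}$$
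Let OPT be the infimum of this cost over all policies.

In a *one-warehouse system*, $F=N\cup\{0\}$ and the arcs are $(0,i)$, each with usage coefficient 1. In the notation of [8], $H_i=h_i\lambda_i/2$ and $H_i^w=h_0\lambda_i/2$. The routes $(0,i)$ and $(i)$ have weights $H_i^w$ and $H_i-H_i^w$.

### 2.1 A Lower Bound

Let $P(K,F)=\{y\in\mathbb R^F_+:y(S)\le K(S)\text{ for all }S\subseteq F\}$, and let $g(a)=\max\{a^{\mathrm T}y:y\in P(K,F)\}$. For $a\ge0$, the greedy maximizer depends only on an ordering of the coordinates of $a$ [4]. If the intervals $T_v$ have power-of-two ratios and a common phase, the setup cost per unit time is $g(1/T)$, where $1/T=(1/T_v)_v$. The relaxation of [5] is
$$\mathrm{LB}=\min_{T>0}\ \Big\{g(1/T)+\sum_rH_r\max_{v\in r}T_v\Big\}.\tag{2}$$
For fixed depth this convex program is solvable in polynomial time; see [6]. We ignore the arbitrarily small error of numerical computation. The bound does not involve the lead times, and we first check that it remains valid (compare [3]).

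**Lemma 1.** $\mathrm{LB}\le\mathrm{OPT}$.

*Proof.* Let $n_v=|X_v\cap[0,\tau]|$ and $T_v=\tau/(n_v+1)$. The sum of setup costs in (1) is at least $\sum_vy_vn_v$ for every $y\in P(K,F)$. Hence it is at least $\tau g(1/T)-K(F)$.

Let $D$ bound the total lead time of every route. If $v\in r$ and $L$ is the lead time from $v$ to the end of $r$, then $W_r(t)\ge A_v(t-L)$. By the Cauchy–Schwarz inequality,
$$\int_0^\tau W_r\ \ge\int_0^{\tau-D}A_v\ \ge\frac{(\tau-D)^2}{2(n_v+1)}.$$
Thus $C_\tau\ge(1-D/\tau)^2\,\mathrm{LB}-K(F)/\tau$. Let $\tau\to\infty$. □

### 2.2 Policies with Random Phases

We consider three classes of systems, each with a constant $\alpha$.

| Class | Network | Setup cost | $\alpha$ |
|---|---|---|---|
| A | depth at most $d$ | $K(S)=\sum_{v\in S}K_v$ | $\sqrt d$ |
| B | one warehouse | $K(S\cup\{0\})=K_0+K(S)$ for $S\subseteq N$ | $\sqrt2$ |
| C | depth at most $d$ | any rank function | $\rho\sqrt{2d-1}$ |

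**Theorem 1.** *In each class, $\mathrm{LB}\le\mathrm{OPT}\le\alpha\,\mathrm{LB}$. For fixed $d$, a randomized policy of expected cost at most $\alpha\,\mathrm{LB}$ can be computed in polynomial time.*

*Proof.* Let $T^*$ solve (2). In the policies below, the waits are bounded stationary processes. By the ergodic theorem, their expected time averages equal their expectations at a fixed time.

*Class A.* Give facility $v$ an interval $T_v$ and an independent uniform phase. The time $s_j$ depends only on downstream phases, so the expected wait at $v$ is $T_v/2$. The expected cost is
$$\sum_v\Big(\frac{K_v}{T_v}+T_v\sum_{r\ni v}H_r\Big).\tag{3}$$
Since $\sum_{v\in r}T_v\le d\max_{v\in r}T_v$, the choice $T=T^*/\sqrt d$ makes this at most $\sqrt d\,\mathrm{LB}$. Minimizing (3) term by term can only improve it, and gives each facility its own economic order interval.

*Class B.* Choose the time unit so that $T_0^*=1$. Round every $T_v^*\in(2^{m-1},2^m]$ to $T_v'=2^m/\sqrt2$. Give the retailers one common uniform phase, and give the warehouse an independent one.

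Group the retailers into clusters $C$ with equal value $T_C$ of $T^*$. Let $K_C$ be the increment of $K$ when $C$ is added to the clusters with smaller intervals. Write $H$ and $H^w$ for the sums of $H_i$ and $H_i^w$ over $C$. Rounding preserves order, so the contributions of $C$ to LB and to the expected cost are, respectively,
$$b_C=\frac{K_C}{T_C}+(H-H^w)T_C+H^w\max\{1,T_C\},\qquad b_C'=\frac{K_C}{T_C'}+HT_C'+\frac{H^w}{\sqrt2}.$$
The ratio $T_C'/T_C$ lies in $[1/\sqrt2,\sqrt2]$. If $T_C\le1$, then $T_C'+1/\sqrt2\le\sqrt2$, and so $b_C'\le\sqrt2\,b_C$. If $T_C>1$, optimality under small changes of $T_C$ gives $K_C=HT_C^2$. Therefore
$$b_C'\le\frac{3HT_C}{\sqrt2}+\frac{HT_C}{\sqrt2}=\sqrt2\,b_C.$$
Finally, the warehouse setup term rises from $K_0$ to $\sqrt2K_0$.

*Class C.* Put $T=T^*/\sqrt{2d-1}$ and use the randomized rounding of [19]: $T_v'=2^{\lfloor\log_2T_v+U\rfloor-U+1/2}$, with one $U$ uniform on $[0,1]$. It preserves order, and $\mathbb E[T_v'/T_v]=\mathbb E[T_v/T_v']=\rho$. Use a common uniform phase. The mean wait is $T_v'/2$ at the retailer, and the wait is at most $T_v'$ at any other facility. The cost is thus at most $g(1/T')+(2d-1)\sum_rH_r\max_{v\in r}T_v'$, whose expectation is $\rho\sqrt{2d-1}\,\mathrm{LB}$. □

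## 3 Hardness of Approximation

### 3.1 A Structural Result on Resonance

Write $e(x)=\exp(2\pi\mathrm ix)$. A *block* is a $q$-regular bipartite multigraph with $m$ nodes on each side, whose arcs run from left to right and carry lead times. A block with $m=1$ is simply a *list* of lead times. Define the $m\times m$ matrix
$$M(\xi)_{uv}=\frac1q\sum_{a:\,u\to v}e(\xi\ell_a).$$
By regularity, its operator norm is at most 1. We call the block

- *$\varepsilon$-resonant* if, for some $T\in[1-\varepsilon,1]$, all but an $\varepsilon$ fraction of its lead times are within $\varepsilon$ of $T\mathbb Z$;
- *$\eta$-flat* if $|\xi|\,\|M(\xi)\|\le\eta$ whenever $|\xi|\le1/\eta$.

The *$d$-layer system* of a block has $d$ layers of $m$ facilities, with a copy of the block between consecutive layers. Usage coefficients are $1/q$, and holding rates are $2d$. Setup costs are additive and equal $1/m$. Each facility in the last layer has demand rate $1/m$.

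Only routes starting in the first layer have positive weight. Their weights are equal and sum to $d$. Thus
$$C_\tau=\frac1{m\tau}\sum_vn_v+2d\,\mathbb EW,\tag{4}$$
where $n_v=|X_v\cap[0,\tau]|$, and $W=W_r(t)$ for a uniform such route $r$ and a uniform $t\in[0,\tau]$. We generate $r$ backwards: choose $v_d$ uniformly, then choose $a_j$ uniformly among the arcs entering $v_{j+1}$, and let $v_j$ be its tail. Every $v_j$ and every $a_j$ is uniformly distributed in its layer.

**Lemma 2.** *If the block is $\varepsilon$-resonant and $\varepsilon\le1/4$, its $d$-layer system has $\mathrm{OPT}\le2d+8d^2\varepsilon$.*

*Proof.* Let layer $j$ receive at the times $T\mathbb Z+j\varepsilon$. If $\ell_{a_j}$ is within $\varepsilon$ of $T\mathbb Z$, the wait at $v_j$ is at most $2\varepsilon$. Otherwise it is at most 1. The cost is therefore at most $d/(1-\varepsilon)+2d(1/2+3d\varepsilon)\le2d+8d^2\varepsilon$. □

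The uncoordinated policy (3) costs $2d\sqrt d$ in every $d$-layer system. Our key lemma says that, for a flat block, this is essentially optimal.

**Lemma 3.** *For every $d\ge2$ and $\varepsilon>0$ there is an $\eta>0$ such that the $d$-layer system of every $\eta$-flat block has $\mathrm{OPT}\ge2d\sqrt d-\varepsilon$.*

*Proof.* Consider a policy of cost less than $2d\sqrt d$. By (4), $\mathbb EW\le\sqrt d$ for all large $\tau$. Put
$$\varphi_v=\min\{A_v,1/\sqrt d\}\cdot1_{[0,\tau]},\qquad\bar\varphi_j=\frac1{m\tau}\sum_{v\text{ in layer }j}\int\varphi_v.$$
For every $x\ge0$ we have $2d\int_0^x\min\{s,1/\sqrt d\}\,ds\ge2\sqrt d\,x-1$. The epochs of $v$ cut $[0,\tau]$ into at most $n_v+1$ intervals, so
$$n_v+2d\int\varphi_v\ge2\sqrt d\,\tau-1.\tag{5}$$
By (4) and (5), it suffices to prove for each $j$ that, as $\tau\to\infty$,
$$\mathbb EA_{v_j}(s_j)\ge\bar\varphi_j-\frac{\varepsilon}{2d^2}-o(1).\tag{6}$$
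This is clear for $j=d$, since $s_d=t$. Fix $j<d$. We will show that adding a long random delay to $s_j$ hardly changes the expected age.

*Step 1: smoothing.* Let $\gamma,B,R>0$ be constants to be chosen later. Put
$$Y=u_{j+1},\qquad Y^\circ=t-\sum_{i=j+1}^{d-1}\ell_{a_i}.$$
Then $0\le Y^\circ-Y\le W$. The event $\mathcal E=\{Y^\circ-Y\le B\}$ therefore fails with probability at most $\sqrt d/B$.

Take $\sigma_1,\sigma_2$ uniform on $[0,\gamma]$ and $\sigma_3$ uniform on $[0,R]$, independent of each other and of everything else. Define
$$I_0=\mathbb E\big[1_{\mathcal E}\,\varphi_{v_j}(s_j+\sigma_1+\sigma_2)\big],\qquad I_1=\mathbb E\big[1_{\mathcal E}\,\varphi_{v_j}(s_j+\sigma_1+\sigma_2+\sigma_3)\big].$$
Since $A_v(s+\sigma)\le A_v(s)+\sigma$ for $\sigma\ge0$,
$$\mathbb EA_{v_j}(s_j)\ge I_0-\gamma.\tag{7}$$

*Step 2: comparing $I_0$ and $I_1$.* For $v$ in layer $j+1$, let $f_v$ be the density of the measure $\Pr(\mathcal E,\ v_{j+1}=v,\ Y+\sigma_1\in\cdot\,)$. Given the route, $Y^\circ$ is uniform on an interval of length $\tau$. Hence
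$$f_v(y)\le\frac1\gamma\Pr\big(v_{j+1}=v,\ Y^\circ\in[y-\gamma,y+B]\big)\le\frac{1+B/\gamma}{m\tau}.$$
The densities have total mass at most 1, so $\sum_v\|f_v\|_2^2\le(1+B/\gamma)/(m\tau)$. Also $\sum_u\|\varphi_u\|_2^2\le m\tau$, where $u$ ranges over layer $j$.

Given $v_{j+1}$, the arc $a_j$ is independent of $(\mathcal E,Y)$, and $s_j=Y-\ell_{a_j}$. Plancherel's theorem gives
$$I_0-I_1=\int\sum_{u,v}\widehat\varphi_u(\xi)\,M(-\xi)_{uv}\,\overline{\widehat f_v(\xi)}\;\mathbb Ee(\xi\sigma_2)\,\big(1-\mathbb Ee(\xi\sigma_3)\big)\,d\xi.$$
We have $|\mathbb Ee(\xi\sigma_2)|\le\min\{1,1/(\pi\gamma|\xi|)\}$ and $|1-\mathbb Ee(\xi\sigma_3)|\le\min\{2,\pi R|\xi|\}$. The product of these two factors with $\|M(-\xi)\|$ is at most $\pi R\eta$ for $|\xi|\le1/\eta$, by flatness. For $|\xi|>1/\eta$ it is at most $\eta/\gamma$. By the Cauchy–Schwarz inequality,
$$|I_0-I_1|\le\eta\max\{\pi R,1/\gamma\}\sqrt{1+B/\gamma}.\tag{8}$$

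*Step 3: evaluating $I_1$.* Recall that $0\le\varphi_v\le1$. On $\mathcal E$, replacing $Y$ by $Y^\circ$ changes the average over $\sigma_3$ by at most $B/R$. Removing the indicator then changes the expectation by at most $\sqrt d/B$. Given the route and the $\sigma_i$, the resulting argument of $\varphi_{v_j}$ is uniform on a translate of $[0,\tau]$, and the size of the translation is bounded independently of $\tau$. Thus
$$I_1\ge\bar\varphi_j-B/R-\sqrt d/B-o(1).\tag{9}$$
Choose $\gamma$ small, $B$ large, $R$ large and $\eta$ small, in this order, depending only on $d$ and $\varepsilon$. Then (7)–(9) give (6). □

### 3.2 The Exact Thresholds

We use the following theorem of Håstad [7]. For every prime $p$ and every $\kappa>0$, given linear equations over $\mathbb Z_p$ with three variables each, it is NP-hard to distinguish two cases: some assignment satisfies at least a $1-\kappa$ fraction of them, or every assignment satisfies at most a $1/p+\kappa$ fraction.

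**Lemma 4.** *For all sufficiently small fixed $\varepsilon,\eta>0$, it is NP-hard to distinguish $\varepsilon$-resonant lists from $\eta$-flat lists, when the entries are rational numbers written in binary.*

*Proof.* Fix a prime $p\ge\max\{3,1+1/\eta\}$ and put $\gamma=1/(6p)$. Choose an integer $k$ with
$$k\ge\eta^{-2},\qquad p(1-\gamma^2/2)^k\le\eta.$$
Let $\kappa=\min\{1/6,\varepsilon/k\}$. Let $\Lambda$ be a multiple of $p$ so large that $\theta=1/(\Lambda-1)$ satisfies $4kp\theta\le\varepsilon$.

Take an instance of Håstad's problem in variables $x_1,\dots,x_n$. For each equation
$$a_1x_{j_1}+a_2x_{j_2}+a_3x_{j_3}+b\equiv0\pmod p,\qquad a_i,b\in\{0,\dots,p-1\},$$
put the following six numbers in a *base list*:
$$0,\quad1,\quad p\Lambda^{j_1},\quad p\Lambda^{j_2},\quad p\Lambda^{j_3},\quad\delta=\sum_{i=1}^3a_i\Lambda^{j_i}+\frac bp.$$
The output list consists of the sums of all ordered $k$-tuples from the base list. It has polynomial size. If $\nu(\xi)$ is the average of $e(\xi\ell)$ over the base list, then $M(\xi)=\nu(\xi)^k$.

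Suppose that $x\in\{0,\dots,p-1\}^n$ satisfies a $1-\kappa$ fraction of the equations. Set
$$\xi=1+\frac1p\sum_jx_j\Lambda^{-j}.$$
Then $1\le\xi\le1+\theta$, and $\xi\Lambda^j\in\mathbb Z+x_j/p+[0,\theta]$ for every $j$. For a satisfied equation, each of the six numbers multiplied by $\xi$ is therefore within $4p\theta$ of an integer. At least a $1-k\kappa$ fraction of the tuples use only satisfied equations. So the output is $\varepsilon$-resonant, with $T=1/\xi$.

Suppose instead that no assignment satisfies more than half the equations. We use one elementary bound. If some number $\ell$ among the six has $\xi\ell$ at distance $x\le1/2$ from $\mathbb Z$, then pairing it with the number 0 shows that the average of the six exponentials has modulus at most
$$\frac{4+2\cos\pi x}{6}\le1-x^2.\tag{10}$$
For $|\xi|\le1/2$, taking $\ell=1$ gives $|\nu(\xi)|\le1-\xi^2$. Hence $|\xi|\,|M(\xi)|\le|\xi|\exp(-k\xi^2)\le\eta$.

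Now let $1/2<|\xi|\le p-1$. Let $y_0$ be a nearest integer to $\xi$, and let $y_j$ be a nearest integer to $\xi p\Lambda^j$. Note that $y_0\not\equiv0\pmod p$. Call an equation *good* if each of its six numbers, multiplied by $\xi$, is within $\gamma$ of an integer.

For a good equation, $p\xi\delta$ is within $4p\gamma$ of the integer $\sum_ia_iy_{j_i}+by_0$, and within $p\gamma$ of a multiple of $p$. Since $5p\gamma<1$, these two integers coincide. Thus the assignment $x_j=y_jy_0^{-1}\bmod p$ satisfies every good equation, and at most half the equations are good. By (10), $|\nu(\xi)|\le1-\gamma^2/2$. Again $|\xi|\,|M(\xi)|\le\eta$, so the output is $\eta$-flat. □

The next lemma removes parallel arcs.

**Lemma 5.** *For fixed $\eta\le1/5$, a list can be converted in polynomial time into a block whose graph is a simple complete bipartite graph. If the list is $\varepsilon$-resonant, the block is $(\varepsilon+\eta)$-resonant. If the list is $\eta$-flat, the block is $5\eta$-flat.*

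*Proof.* Let the list have length $q$, and let $P$ be the least prime with $P\ge q/\eta^4$. Repeat the list cyclically to obtain $(\ell_c)_{c\in\mathbb Z_P}$. This changes the fraction of nonresonant entries by at most $\eta^4$, and the average of $e(\xi\ell)$ by at most $2\eta^4$.

Take both sides of the block to be $\mathbb Z_P^2$, so that $m=P^2$. Give the arc $(u,v)$ the lead time $\ell_{c(u,v)}$, where $c(u,v)=u_1v_1+v_2$. Every index is used equally often, which proves the resonance claim.

Write $e(\xi\ell_c)=\mu+\psi(c)$, where $\psi$ has mean zero and $|\psi|\le2$. Then $\|M(\xi)\|\le|\mu|+\|E\|$, where $E_{uv}=\psi(c(u,v))/m$. If $u_1\ne u_1'$, the map $v\mapsto(c(u,v),c(u',v))$ is a bijection, so $(EE^*)_{uu'}=0$. Each row of $EE^*$ has $P$ remaining entries, each of modulus at most $4/m$. Thus $\|E\|\le2/\sqrt P\le2\eta^2$. For a flat list and $|\xi|\le1/\eta$, we get $|\xi|\,\|M(\xi)\|\le\eta+2\eta^3+2\eta\le5\eta$. □

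**Theorem 2.** *Fix $\varepsilon>0$, and let lead times be rational numbers written in binary.*

*(i) For every fixed $d\ge2$, it is NP-hard to approximate $\mathrm{OPT}$ within $\sqrt d-\varepsilon$ in class A, even without parallel arcs.*

*(ii) It is NP-hard to approximate $\mathrm{OPT}$ within $\sqrt2-\varepsilon$ in class B, even if the retailers differ only in their lead times and $K(S)=K_0=1$ for every nonempty $S\subseteq N$.*

*Proof.* By Lemmas 2–5, for every small $\varepsilon'>0$ it is NP-hard to distinguish $d$-layer systems with $\mathrm{OPT}\le2d+\varepsilon'$ from those with $\mathrm{OPT}\ge2d\sqrt d-\varepsilon'$. This holds for lists and for simple blocks, and it proves (i).

For (ii), take a list $\ell_1,\dots,\ell_q$. Create $q$ retailers with these lead times, demand rates $1/q$, holding rates $h_i=h_0=4$, and the stated setup costs. Letting all retailers receive whenever one of them does adds no setup cost and increases no wait. For such policies, (1) is exactly the cost (4) of the two-layer system of the list. The two systems therefore have the same optimum. □

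The assumption $h_0<h_i$ of [8] can be restored. Multiplying each retailer's holding rate by $1+\varepsilon'$ changes the cost of every policy by a factor between 1 and $1+\varepsilon'$.

The same lemmas give a statement that involves no complexity assumption.

**Corollary 1.** *In classes A and B, the supremum of the ratio between the optimal costs with and without lead times is $\alpha$.*

*Proof.* The upper bound follows from Theorem 1, since LB does not depend on the lead times. For the lower bound, take the list $\ell_i=i\eta/2$, $0\le i<q$, with $q\ge\eta^{-2}$. For $0<|\xi|\le1/\eta$,
$$|M(\xi)|\le\frac1{q\,|\sin(\pi\xi\eta/2)|}\le\frac{\eta}{|\xi|},$$
so the list is $\eta$-flat. As $\eta\to0$, the systems built from it in Theorem 2 have optimal costs tending to $2d\sqrt d$. With zero lead times they cost at most $2d$. □

### 3.3 Small Integer Lead Times

With joint setup costs, most of the hardness survives without large numbers.

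A *unique game* is a bipartite graph in which every edge $(u,w)$ carries a permutation $\pi_{uw}$ of a label set $[L]$. A labeling $\sigma$ satisfies the edge if $\sigma(w)=\pi_{uw}(\sigma(u))$. The value of the game is the largest fraction of edges that one labeling satisfies. The Unique Games Conjecture [9] states that for every $\kappa>0$ there is an $L$ for which value at least $1-\kappa$ is NP-hard to distinguish from value at most $\kappa$. A proof has been announced in the preprint [14]; we keep the hypothesis explicit.

**Theorem 3.** *Assume the Unique Games Conjecture. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, it is NP-hard to approximate $\mathrm{OPT}$ within $c\sqrt d/\log d$ in class C. This holds even if the network is a disjoint union of paths and all lead times are integers of at most $4d$.*

We need one analytic lemma; see [13] for the standard facts used here. A function $G$ on a product of $L$ uniform finite spaces has an orthogonal (Efron–Stein) decomposition $G=\sum_{S\subseteq[L]}G^S$. The *influence* of coordinate $l$ is $\operatorname{Inf}_l(G)=\sum_{S\ni l}\|G^S\|_2^2$.

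For $G$ on $\mathbb Z_p^L$, choose an orthonormal basis containing the constant 1 in each coordinate. Expand $G$ in these bases, and replace the nonconstant basis functions by independent standard Gaussians. Call the resulting polynomial $\widetilde G$. We use two known results.

- *Gaussian hypercontractivity.* For $k\ge2$, $\|\widetilde G\|_k^2\le\sum_S(k-1)^{|S|}\|G^S\|_2^2$.
- *Invariance* [12, Theorem 3.18]. Suppose that $G$ has degree at most $\Delta$, variance at most 1, and all influences at most $\theta$. If $\Psi$ is smooth with bounded third derivative, then $|\mathbb E\Psi(G)-\mathbb E\Psi(\widetilde G)|\le C(p,\Delta,\Psi)\sqrt\theta$.

Given $z\in\mathbb Z_p^L$, *plant* $z$ in a random matrix $y\in\mathbb Z_p^{L\times k}$ as follows. Independently in each row $l$, put $z_l$ in a uniformly random position and fill the other positions uniformly. If $z$ is uniform, so is $y$. Write $Qf(z)=\mathbb E[f(y)\mid z]$.

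**Lemma 6.** *Let $p\ge2$, and let $k\ge2$ be even. There is a $\theta>0$, independent of $L$, such that the following hold for every $f:\mathbb Z_p^{L\times k}\to[0,1]$.*

*(i) $\sum_l\operatorname{Inf}_l(Qf)\le1$.*

*(ii) If $\mathbb Ef\le1/16$ and all influences of $Qf$ are at most $\theta$, then $\|Qf\|_k\le1/2$.*

*Proof.* First take $L=1$ and any real $f$ of mean zero. Then $Qf=\frac1k\sum_if_i$, where $f_i(a)=\mathbb E[f\mid y_i=a]$. The functions $f_i(y_i)$ are projections of $f$ onto mutually orthogonal subspaces, so $\|Qf\|_2^2\le\frac1k\sum_i\|f_i\|_2^2\le\frac1k\|f\|_2^2$. Taking tensor products, for general $L$ and $G=Qf$ we get
$$\|G^S\|_2^2\le k^{-|S|}\|f^S\|_2^2.\tag{11}$$
Since $|S|k^{-|S|}\le1$, this proves (i).

For (ii), choose a smooth compactly supported $\Psi$ with $0\le\Psi(s)\le s^k$ everywhere and $\Psi(s)=s^k$ on $[0,1]$. Let $G'=\sum_{|S|\le\Delta}G^S$. By (11), $\|G-G'\|_2\le k^{-\Delta/2}$. Invariance gives
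$$\mathbb EG^k=\mathbb E\Psi(G)\le\|\widetilde{G'}\|_k^k+\|\Psi'\|_\infty k^{-\Delta/2}+C(p,\Delta,\Psi)\sqrt\theta.$$
By hypercontractivity and (11), $\|\widetilde{G'}\|_k\le\|f\|_2\le1/4$. Choose $\Delta$ large and then $\theta$ small, so that the right side is at most $2^{-k}$. □

*Proof of Theorem 3.* Put $p=\lceil\sqrt d\rceil$ and $k=2\lceil3\log_2d\rceil$. Take $\theta$ from Lemma 6, and let $\kappa=\min\{d^{-2},\theta^2/(40d)\}$.

*The instance.* Given a unique game, perform the following experiment. Let $u$ be the left endpoint of a random edge, and choose $z\in\mathbb Z_p^L$ uniformly. Then, independently for each stage $j=1,\dots,d$:

1. Choose a random neighbor $w_j$ of $u$. Plant $z$ in a matrix $y_j$, putting $z_l$ in row $\pi_{uw_j}(l)$.
2. Let $b_j\in\{0,\dots,p-1\}$ be such that $x_j=y_j+b_j$ has top left entry 0. Scalars are added to all entries, modulo $p$.
3. Choose $n_j\in\{0,\dots,p-1\}$ uniformly, and put $c_j=n_j+b_j/p$.

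For each outcome of positive probability, create a separate path of $d$ facilities. Its demand rate is the probability of the outcome, and all its holding rates are $2k$. The lead time from stage $j$ to stage $j+1$ is $p+c_{j+1}-c_j$.

The $j$th facility of the path belongs to the *family* $(j,w_j,x_j)$. The price of a family is $1/d$ times the probability that the experiment uses it, so the prices sum to 1. Let $K(S)$ be the total price of the families that meet $S$. This is a rank function.

For fixed $d$ the instance has polynomial size. Its lead times are multiples of $1/p$ in $(0,2p)$. After a change of time unit they are integers below $2p^2\le4d$. The holding cost of a policy is $2k$ times the mean wait on a random path.

From now on, subtract $jp$ from all times at stage $j$. Consider a unit consumed at time $t+c_d$, and write its receipt time at stage $j$ as $t_j+c_j$. The lead time constraints and the total wait become
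$$t_1\le t_2\le\dots\le t_d\le t,\qquad W=t-t_1.\tag{12}$$

*Games of value at least $1-\kappa$.* Let $\sigma$ be an optimal labeling. Let all facilities of family $(j,w,x)$ receive at the times $\mathbb Z+a/p$, for every entry $a$ in row $\sigma(w)$ of $x$. The setup cost per unit time is at most $k$, and always $W\le d$.

With probability at least $1-d\kappa$, all the edges $(u,w_j)$ are satisfied. In that case row $\sigma(w_j)$ of $x_j$ contains $z_{\sigma(u)}+b_j$ for every $j$. Any $t'\in\mathbb Z+z_{\sigma(u)}/p$ with $t'\le t$ is then a feasible common value of the $t_j$ in (12), so $W\le1$. Consequently,
$$\mathrm{OPT}\le k+2k(1+d^2\kappa)\le5k.$$

*Games of value at most $\kappa$.* Suppose, for a contradiction, that some policy costs less than $p/10^4$. Let $X_{j,w,x}$ be the union of the epoch sets in a family. Choose $t$ uniformly from $[D,\tau-D]$, where $D=(d+2)p$ and $\tau$ is large.

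For $b\in\mathbb Z_p$, let $N_{j,w,x}(b)$ count the epochs $s\in X_{j,w,x}\cap[t-2p,t+2p]$ with $\lfloor ps\rfloor\equiv b\pmod p$. Every matrix is uniquely of the form $x-b$, where $x$ has top left entry 0. Suppressing the dependence on $t$, define
$$f_{j,w}(x-b)=\min\{1,N_{j,w,x}(b)/p\},\qquad G_{j,u}(z)=\mathbb E[f_{j,w_j}(y_j)\mid u,z],\qquad\mu_{j,u}=\mathbb E_zG_{j,u}(z).$$

We first show that these functions usually have small means. Since $b_j$ is uniform and independent of $(w_j,x_j)$, the quantity $\mathbb E_u\mu_{j,u}$ is at most $p^{-2}$ times the expected number of family epochs in a window of length $4p$. The bound on the setup cost gives, for large $\tau$,
$$\mathbb E_{t,u}\Big[\frac1d\sum_j\mu_{j,u}\Big]\le(1+o(1))\,\frac{4p}{p^2}\cdot\frac p{10^4}\le\frac1{2000}.$$
Thus, with probability at least $0.9$ over $(t,u)$,
$$\sum_j\mu_{j,u}\le d/200.\tag{13}$$

Next we show that they usually have small influences, by the decoding argument of [10]. Fix $t$ and $j$. Convexity of influence gives
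$$\operatorname{Inf}_l(G_{j,u})\le\mathbb E_w\operatorname{Inf}_{\pi_{uw}(l)}(Qf_{j,w}).$$
If the left side exceeds $\theta$ for some $l$, label $u$ by such an $l$. For at least a $\theta/2$ fraction of its neighbors $w$, the coordinate $\pi_{uw}(l)$ then has influence at least $\theta/2$ on $Qf_{j,w}$. By Lemma 6(i), each $w$ has at most $2/\theta$ such coordinates. Label $w$ by a random one of them, if there are any. In expectation, this satisfies at least a $\theta^2/4$ fraction of the edges at each labeled $u$. So these $u$ have probability at most $4\kappa/\theta^2\le1/(10d)$.

Hence, with probability at least $0.8$, the pair $(t,u)$ satisfies (13) and all influences of all the $G_{j,u}$ are at most $\theta$. Fix such a pair. Each $G_{j,u}$ equals $Qf$, where $f$ is an average of row-permuted copies of the $f_{j,w}$ and has mean $\mu_{j,u}$. By (13) and Lemma 6(ii), all but $0.08d$ stages have $\|G_{j,u}\|_k\le1/2$.

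Form $\lfloor d/k\rfloor$ disjoint segments of $k$ consecutive stages. Call a segment *light* if at least half of its stages have $\|G_{j,u}\|_k\le1/2$. At most $0.16d/k$ segments are not light, so for large $d$ at least $d/(2k)+1$ are light.

We now show that the unit must wait in every light segment. Let $I$ be one of the $p^2+1$ integers from $\lfloor p(t-p)\rfloor$ to $\lfloor pt\rfloor$. Say that stage $j$ *hits* $I$ if some $s\in X_{j,w_j,x_j}$ has $\lfloor p(s-c_j)\rfloor=I$, that is,
$$\lfloor ps\rfloor=I+b_j+pn_j.$$
Such an $s$ lies in $[t-2p,t+2p]$, and different values of $n_j$ require different epochs. The probability of a hit over the choice of $n_j$ is thus at most $f_{j,w_j}(y_j-I)$. Given $z$, the probability of a hit is at most $G_{j,u}(z-I)$, and different stages are independent. By Hölder's inequality, all stages of a light segment $J$ hit $I$ with probability at most
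$$\mathbb E_z\prod_{j\in J}G_{j,u}(z-I)\le\prod_{j\in J}\|G_{j,u}\|_k\le2^{-k/2}\le d^{-3}.$$
There are at most $d(p^2+1)$ pairs $(J,I)$. With conditional probability $1-O(1/d)$, no light segment has all its stages hit the same $I$.

In this event, either $t_1<t-p$, or the nondecreasing integers $\lfloor pt_j\rfloor$ increase within every light segment. In both cases (12) gives $W\ge d/(2kp)$. For large $d$ this happens with overall probability at least $1/2$. The holding cost is then at least $d/(2p)\ge p/4$, a contradiction.

It is therefore NP-hard to distinguish $\mathrm{OPT}\le5k$ from $\mathrm{OPT}\ge p/10^4$, which proves the theorem. □

## 4 The One-Warehouse Multiple Retailer Game with Lead Times

Theorem 5 of [8] states that, with zero lead times and a fixed base period, the cost of a coalition's best power-of-two policy is submodular. This fails with lead times, even though we allow each coalition to choose its phases.

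**Example 1.** Take three retailers with $H_i=H_i^w=1$ and lead times $0$, $0$ and $1/10$. The system is in class B, with $K_0=1$ and $K(S)=1$ for nonempty $S\subseteq N$. Let $V_\Gamma(S)$ be the least cost of coalition $S$ when all intervals are integer powers of 2 and the phases are arbitrary.

Unit intervals give $V_\Gamma(\{1,2\})\le4$. They also give $V_\Gamma(\{2,3\})\le4.2$, with the warehouse receiving $1/10$ before the retailers. On the other hand, any such policy for $S$ costs at least
$$\frac1{T_0}+\frac1{\min_iT_i}+\sum_{i\in S}\max\{T_0,T_i\}\ \ge\ \frac2T+|S|\,T,\qquad T=\max\{T_0,\min_iT_i\}.$$
Hence $V_\Gamma(\{2\})\ge3$.

For $S=N$, the right side is at least $5.5$ if $T\ne1$. If $T=1$, the cost is at least 6 unless all intervals equal 1 and the retailers share one phase. In that remaining case, let $w\in[0,1)$ be the warehouse wait for retailers 1 and 2. The cost is $5+4w+2\big((w-\tfrac1{10})\bmod1\big)\ge5.4$. Therefore
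$$V_\Gamma(N)+V_\Gamma(\{2\})\ge8.4>8.2\ge V_\Gamma(\{1,2\})+V_\Gamma(\{2,3\}).$$
The violation persists if each $h_i$ is raised slightly above $h_0$.

An approximate form of the theorem does survive, even for unrestricted policies. For $S\subseteq N$, consider the subsystem formed by the routes ending in $S$. Let $V(S)$ be its optimal cost, and let $\mathrm{LB}(S)$ be its bound (2). Call an allocation $x\in\mathbb R^N$ *stable* if $x(S)\le V(S)$ for all $S\subseteq N$.

**Theorem 4.** *In each of the classes A, B and C, the function $\mathrm{LB}(\cdot)$ is submodular and $\mathrm{LB}(S)\le V(S)\le\alpha\,\mathrm{LB}(S)$. For fixed $d$, a stable allocation with $x(N)\ge V(N)/\alpha$ can be computed in polynomial time. In classes A (with $d\ge2$) and B, no polynomial-time algorithm guarantees a stable allocation with $x(N)\ge(1/\alpha+\varepsilon)V(N)$ for a fixed $\varepsilon>0$, unless P = NP.*

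*Proof.* The inequalities are Theorem 1 applied to subsystems.

For submodularity we follow the lattice argument of [8]. Let $T$ and $T'$ solve (2) for coalitions $S$ and $S'$, with intervals $+\infty$ outside the respective subsystems. Use $T\wedge T'$ for $S\cup S'$, and $T\vee T'$ for $S\cap S'$. The function $g$ is nondecreasing, and it is submodular on $\mathbb R_+^F$ by [8, Theorem 1]. Hence the sum of the two setup terms does not increase. For a route $r$ ending in $S\cap S'$,
$$\max_{v\in r}(T\wedge T')_v+\max_{v\in r}(T\vee T')_v\le\max_{v\in r}T_v+\max_{v\in r}T'_v.$$
For a route ending in only one of the coalitions, passing to $T\wedge T'$ does not increase its maximum. Summing gives $\mathrm{LB}(S\cup S')+\mathrm{LB}(S\cap S')\le\mathrm{LB}(S)+\mathrm{LB}(S')$.

Order the retailers, and charge each its marginal contribution to $\mathrm{LB}(\cdot)$. By submodularity [18], $x(S)\le\mathrm{LB}(S)\le V(S)$ for all $S$, and $x(N)=\mathrm{LB}(N)\ge V(N)/\alpha$.

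Finally, a stable allocation has $x(N)\le V(N)$. A guarantee of $1/\alpha+\varepsilon$ would make $x(N)$ an approximation of OPT within a constant smaller than $\alpha$, which is NP-hard by Theorem 2. □

## 5 Concluding Remarks

With zero lead times, power-of-two policies capture almost the whole benefit of coordination at every depth. With arbitrary lead times, coordination can still reduce cost by a factor of $\sqrt d$ in class A and $\sqrt2$ in class B. However, it is NP-hard to distinguish systems where almost this entire saving is available from systems where almost none of it is.

Several questions remain open. When the warehouse shares setup costs with the retailers, our bounds place the threshold between $\sqrt2$ and $\rho\sqrt3<1.77$. The exact thresholds rely on exponentially long lead times, and Theorem 3 relies on joint costs and large depth. Better guarantees may therefore be possible in classes A and B when lead times span only a few order cycles. Lastly, the limit in Theorem 4 is computational, and we do not know what fraction of the cost a stable allocation can always recover when computation is unrestricted.
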